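\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ch}{\widehat{\mathbb{C}}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[The Brown measure of atomic operators]{The Boundary Curve and the Components of the Brown Measure of Atomic Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X=p+iq$, where $p$ and $q$ are Hermitian, freely independent, and have $n$ and $k$ atoms, with $n,k\ge2$ and $(n,k)\ne(2,2)$. Zhou showed that a heuristically defined boundary of the Brown measure of $X$ lies on an algebraic curve for almost all positions of the atoms. For all positions and weights, we give a determinantal polynomial of degree exactly $(n-1)(k-1)(2nk-n-k)$ that vanishes on this set and, apart from isolated atoms, on the true boundary of the support. For almost all positions and weights, the two sets agree up to finitely many points and the polynomial is irreducible, so its degree cannot be lowered. We also prove that the support always has at most $nk$ connected components, and that this bound is attained for all such $n$ and $k$.
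\end{abstract}

\maketitle

\section{Introduction}

Every element $X$ of a tracial von Neumann algebra $(\mathcal M,\tau)$ has a \textit{Brown measure} $\mu_X$ \cite{Brown}, which plays the role of an eigenvalue distribution. For $X=p+iq$ with $p,q$ Hermitian and free, Jarosz and Nowak \cite{JN} proposed a non-rigorous quaternionic method to compute it. There are rigorous descriptions when $q$ is semicircular \cite{HH} and, under conditions on $p$, when $q$ is free Poisson \cite{LNSZ}. A general approach through operator-valued subordination was developed in \cite{BSS}. We study the following operators.

\begin{definition}\label{def:X}
Throughout, $X=p+iq$, where $p,q\in(\mathcal M,\tau)$ are Hermitian and freely independent, with
\[
\mu_p=\sum_{j=0}^{N}a_j\delta_{\alpha_j},\qquad \mu_q=\sum_{l=0}^{M}b_l\delta_{\beta_l}.
\]
The atoms of each measure are distinct and the weights are positive. The numbers of atoms $n=N+1$ and $k=M+1$ satisfy $n,k\ge2$ and $(n,k)\ne(2,2)$.
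\end{definition}

The omitted cases are understood. If $p$ or $q$ is scalar then $X$ is normal, and for $n=k=2$ Zhou \cite{Zhou2} computed $\mu_X$, which lives on a hyperbola.

In \cite{Zhou}, Zhou derived from the quaternionic method a set $\Omega_{p,q}$ whose closure is heuristically the boundary of $\supp\mu_X$. The main theorem there says that, for fixed weights and almost all positions of the atoms, iterated resultants give a non-zero polynomial vanishing on $\Omega_{p,q}$. This leaves open the exceptional positions, the relation of $\Omega_{p,q}$ to the actual support, and the degree of the curve.

We answer these questions in Theorem \ref{thm:boundary}. For every $X$ as above we construct a real polynomial $\Pi$ of degree exactly
\[
(n-1)(k-1)(2nk-n-k)
\]
that vanishes on $\Omega_{p,q}$ and, apart from isolated atoms, on the boundary of $\supp\mu_X$. For almost all positions and weights, these two sets differ by finitely many points, and $\Pi$ is irreducible and divides every polynomial vanishing on either one. For instance, the generic boundary curve has degree $14$ when $(n,k)=(3,2)$ and degree $48$ when $(n,k)=(3,3)$.

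In Theorem \ref{thm:components} we show that $\supp\mu_X$ has at most $nk$ connected components and that this is sharp. For comparison, the bound $2nk-1$ for the Hermitian sum $p+q$ was obtained in \cite{MS,BBH}, by arguments that use the order of the real line.

Both theorems rest on a parametrization of the complement of $\supp\mu_X$ by part of an auxiliary curve. The invertibility criterion behind it is due to Lehner \cite{Lehner}, who built on Haagerup and Larsen \cite{HL}. It was applied to Hermitian sums in \cite{BBH}, and to find an algebraic boundary in a Bernoulli--Poisson example in \cite[Section 1.4]{LNSZ}. Watanabe \cite[Section 10]{Wat} studies the degree and irreducibility of the Hermitian analogue of the auxiliary curve, which is a different object from the boundary curve considered here.

Section \ref{sec:prelim} collects the results we quote. Section \ref{sec:spectrum} establishes the parametrization. Section \ref{sec:boundary} treats the boundary curve, and Section \ref{sec:support} counts the components of the support.

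\section{Preliminaries}\label{sec:prelim}

\subsection{Brown measure}
The trace $\tau$ is a faithful normal state. For $z=x+iy$ and $\epsilon>0$, let
\[
L_\epsilon(z)=\tfrac12\tau\big[\log\big((z-X)^*(z-X)+\epsilon^2\big)\big].
\]
These functions are subharmonic and decrease, as $\epsilon\to0^+$, to a subharmonic function $L$, and $\mu_X=\frac1{2\pi}\nabla^2L$. Convergence of subharmonic functions implies that $\nabla L_\epsilon\to\nabla L$ in $L^1_{\rm loc}$ \cite[Theorem 3.2.13]{Hor}.

By \cite{Brown}, $\supp\mu_X\subset\sigma(X)$, and $\tau[(z-X)^{-1}]$ is the Cauchy transform of $\mu_X$ outside $\sigma(X)$. At an isolated point of $\sigma(X)$, the residue of this function is therefore the mass of the point. It is positive, being the trace of a non-zero Riesz idempotent.

\subsection{Cauchy transforms}
Let $G_p(u)=\tau[(u-p)^{-1}]$, $F_p=1/G_p$ and $h_p(u)=u-F_p(u)$, and likewise for $q$. Then
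\[
h_p(u)=c_p+\sum_{j=1}^N\frac{r_j}{u-s_j},\qquad h_q(v)=c_q+\sum_{l=1}^M\frac{\rho_l}{v-t_l},
\]
with $c_p,c_q\in\R$, $r_j,\rho_l>0$, distinct real $s_j$ and distinct real $t_l$. Write $\theta=(c_p,r,s,c_q,\rho,t)\in\R^{2N+2M+2}$. Every such $\theta$ occurs. The atoms are the simple zeros of $F_p$ and $F_q$, and $F_p'(\alpha_j)=1/a_j$, $F_q'(\beta_l)=1/b_l$. Thus atoms and weights depend smoothly on $\theta$, and a statement that holds for almost every $\theta$ holds for almost all positions and weights.

Put
\[
K_p(u,u')=\sum_{j=1}^N\frac{r_j}{(u-s_j)(u'-s_j)},\qquad \kappa_p(u)=K_p(u,\bar u),
\]
and define $K_q,\kappa_q$ similarly. We will often use
\begin{equation}\label{eq:K}
\begin{aligned}
h_p(u)-h_p(u')&=-(u-u')K_p(u,u'), & F_p'(u)&=1+K_p(u,u),\\
\Im F_p(u)&=(1+\kappa_p(u))\Im u, & |K_p(u,u')|^2&\le\kappa_p(u)\kappa_p(u').
\end{aligned}
\end{equation}
The third identity also gives $1+\kappa_p(u)=|F_p(u)|^2\,\tau[|u-p|^{-2}]$.

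Following \cite{Zhou}, $\Omega_{p,q}$ is the set of $x+iy$ for which there are $g\in\C\setminus(\R\cup i\R)$ and $m\in\R$ with
\begin{equation}\label{eq:Omega}
G_p\Big(x+\frac mg\Big)=g,\qquad G_q\Big(y+\frac{1-m}{ig}\Big)=ig.
\end{equation}

\subsection{Two results from free probability}
First, if $a,b\in\mathcal M$ are $*$-free and have trace zero, then $ab$ has spectral radius $\|a\|_2\|b\|_2$ \cite[Proposition 4.1]{HL}.

Second, consider
\[
\mathbf p=\begin{pmatrix}0&p\\p&0\end{pmatrix},\qquad \mathbf q=\begin{pmatrix}0&iq\\-iq&0\end{pmatrix},
\]
which are free over $M_2(\C)$. For Hermitian $Y\in M_2(\mathcal M)$ and $W\in M_2(\C)$ with $\Im W>0$, let $\mathcal F_Y(W)=\big((\mathrm{id}\otimes\tau)[(W-Y)^{-1}]\big)^{-1}$ and $\mathcal H_Y(W)=\mathcal F_Y(W)-W$. By \cite[Theorem 2.2]{BMS}, if $\Im B>0$ there are $W,W'$ with positive imaginary parts such that
\begin{equation}\label{eq:sub}
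\mathcal F_{\mathbf p+\mathbf q}(B)=\mathcal F_{\mathbf p}(W)=\mathcal F_{\mathbf q}(W')=W+W'-B.
\end{equation}
Moreover, $W$ is the limit of the iterates of $V\mapsto \mathcal H_{\mathbf q}(\mathcal H_{\mathbf p}(V)+B)+B$ started at $B$.

\section{Computing the spectrum of $X=p+iq$}\label{sec:spectrum}

\subsection{An auxiliary curve}\label{sec:curve}
Let
\[
C=\{(u,v)\in\Ch\times\Ch: F_p(u)=iF_q(v)\}.
\]
This curve has bidegree $(n,k)$. If $F_p$ and $iF_q$ have no common critical value, it is smooth, and hence connected of genus $NM$. We assume smoothness only where we say so. On $C$ define
\begin{gather*}
f=F_p(u),\qquad Z=u+iv-f=h_p(u)+iv=u+ih_q(v),\\
\psi_{jl}=\frac{\sqrt{r_j\rho_l}}{(u-s_j)(v-t_l)},\qquad \Lambda=\|\psi\|^2=\sum_{j,l}|\psi_{jl}|^2=\kappa_p(u)\kappa_q(v).
\end{gather*}

Call a point \textit{ordinary} if $f\ne\infty$ there. The other $nk$ points are
\[
P_\infty=(\infty,\infty),\qquad P_{jl}=(s_j,t_l),\qquad (s_j,\infty),\qquad(\infty,t_l).
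\]
The poles of $F_p$ and $F_q$ are simple, so these are smooth points with local coordinate $1/f$. In this coordinate one sees that $Z$ has simple poles at $P_\infty$ and the $P_{jl}$ and no other poles. Likewise $\psi$ has poles only at the $P_{jl}$, and $\psi(P_\infty)=0$. So $\Lambda:C\to[0,\infty]$ is continuous and is infinite exactly at the $P_{jl}$.

The ordinary points with $Z=z$ are the solutions of
\begin{equation}\label{eq:sys}
h_p(u)+iv=z=u+ih_q(v).
\end{equation}
Eliminating $v$ shows that $u$ is a fixed point of a rational map of degree $NM\ge2$, so there are finitely many solutions. Hence $Z:C\to\Ch$ is open and has degree
\[
d=NM+1.
\]
For all but finitely many $z$, the fibre consists of $d$ distinct ordinary points, which locally depend holomorphically on $z$. We call such $z$ \textit{regular}.

An ordinary point is determined by $\psi$. Indeed, if $N\ge2$ then $\psi_{11}/\psi_{21}$ is a M\"obius function of $u$ with real coefficients, and $\psi_{11}$ then determines $v$. The case $M\ge2$ is symmetric. In particular, $\psi$ is not constant on any non-empty open subset of $C$.

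Finally, set
\[
D=\{\Lambda<1\},\qquad \Sigma=\Ch\setminus Z(D),\qquad \mathcal A=\{\alpha_j+i\beta_l: a_j+b_l>1\}.
\]
As $P_\infty\in D$, the set $\Sigma$ is a compact subset of $\C$. The goal of this section is the following.

\begin{proposition}\label{prop:spectrum}
We have $\supp\mu_X=\sigma(X)=\Sigma\sqcup\mathcal A$. The boundary $\partial\Sigma$ is infinite and is contained in $Z(\{\Lambda=1\})$.
\end{proposition}

\subsection{Points outside the spectrum}

\begin{lemma}\label{lem:inj}
The map $Z$ is injective on the set of ordinary points with $\Lambda\le1$, and it is a homeomorphism from $D$ onto $\Ch\setminus\Sigma$.
\end{lemma}

\begin{proof}
Let $P=(u,v)$ and $P'=(u',v')$ be distinct solutions of \eqref{eq:sys}. By \eqref{eq:K},
\[
u-u'=i(v-v')K_q(v,v'),\qquad i(v-v')=(u-u')K_p(u,u').
\]
Thus $u\neq u'$ and $\sum\psi_{jl}(P)\psi_{jl}(P')=K_p(u,u')K_q(v,v')=1$. If $\Lambda\le1$ at both points, equality holds in the Cauchy--Schwarz inequality, so $\psi(P')=\overline{\psi(P)}$. Recovering the coordinates from $\psi$ as above gives $(u',v')=(\bar u,\bar v)$. The first displayed equation becomes $\Im u=i\kappa_q(v)\Im v$. So $u$ is real and $u=u'$, a contradiction.

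Since $Z$ is open, a failure of injectivity on the open set $D$ would also occur at nearby ordinary points. The second claim follows.
\end{proof}

\begin{lemma}\label{lem:res}
We have $\sigma(X)\cap Z(D)=\mathcal A$, and each point of $\mathcal A$ is an atom of $\mu_X$.
\end{lemma}

\begin{proof}
We use the factorization from \cite{Lehner}. Let $(u,v)\in D$ with $f\ne0,\infty$, and put
\[
z=Z(u,v),\qquad a=f(u-p)^{-1}-1,\qquad b=-if(v-q)^{-1}-1.
\]
Then $a,b$ are $*$-free of trace zero, $\|a\|_2^2\|b\|_2^2=\Lambda<1$, and
\[
z-X=(u-p)+i(v-q)-f=f\,(1+a)^{-1}(1-ab)(1+b)^{-1}.
\]
The spectral radius of $ab$ is less than $1$, so $z\notin\sigma(X)$. Expanding $(1-ab)^{-1}$ and using freeness gives $\tau[(z-X)^{-1}]=1/f$.

Only finitely many points of $D$ remain, and the image of such a point is in $\sigma(X)$ exactly when $dz/f$ has a non-zero residue there. At a point with $f=\infty$ and $Z$ finite, the residue is zero. At $(\alpha_j,\beta_l)$ we have $\Lambda=(1/a_j-1)(1/b_l-1)$, which is less than $1$ exactly when $a_j+b_l>1$. Near this point $Z=\alpha_j+i\beta_l+(a_j+b_l-1)f+O(f^2)$, so the residue is $a_j+b_l-1$.
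\end{proof}

\subsection{Points inside the support}
An \textit{interior solution} over $z=x+iy$ is a triple $(u,v,m)$ with $\Im u,\Im v>0$ and $0<m<1$ such that
\begin{equation}\label{eq:int}
\begin{gathered}
u=x+mF_p(u),\qquad v=y+(1-m)F_q(v),\\
|G_p(u)|^2=|G_q(v)|^2>(\Re G_p(u))^2+(\Re G_q(v))^2.
\end{gathered}
\end{equation}
The equalities are those of the quaternionic method \cite{JN,Zhou}. We associate to the solution the vector $\Phi=(\Re G_p(u),\Re G_q(v))$.

\begin{lemma}\label{lem:limit}
Suppose that $x$ is none of the $\alpha_j,s_j$ and $y$ is none of the $t_l$. If $z\notin Z(\{\Lambda\le1\})$, then every sequence $\epsilon\to0^+$ has a subsequence along which $\nabla L_\epsilon(z)$ converges to the vector $\Phi$ of an interior solution over $z$.
\end{lemma}

\begin{proof}
Identify $(w_1,w_2,w_3)\in\R^3$ with
\[
W=\begin{pmatrix}iw_3&w_1+iw_2\\w_1-iw_2&iw_3\end{pmatrix},
\]
so that $W^{-1}=(w_1,w_2,-w_3)/(w_1^2+w_2^2+w_3^2)$. For $w_3>0$, put $u=w_1+i(w_2^2+w_3^2)^{1/2}$ and $m_p=1/(1+\kappa_p(u))$. Integrating against $\mu_p$ and inverting gives
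\[
\mathcal F_{\mathbf p}(W)=(\Re F_p(u),\,w_2/m_p,\,w_3/m_p).
\]
The same formula holds for $\mathbf q$ with the first two coordinates exchanged; call the corresponding quantities $v$ and $m_q$.

Take $B=(x,y,\epsilon)$ in \eqref{eq:sub}. The iteration preserves $\R^2\times(0,\infty)$, so $W$ and $W'$ lie in this set. Let $\mathbf f=(f_1,f_2,f_3)$ be the common value in \eqref{eq:sub}. That equation becomes
\begin{equation}\label{eq:eps}
\begin{aligned}
F_p(u)&=f_1+i(f_2^2+f_3^2)^{1/2}, & \Re u&=x+(1-m_q)f_1,\\
F_q(v)&=f_2+i(f_1^2+f_3^2)^{1/2}, & \Re v&=y+(1-m_p)f_2,\\
\epsilon&=(m_p+m_q-1)f_3.
\end{aligned}
\end{equation}
In particular $m_p+m_q>1$. The upper right entry of $\mathbf f^{-1}$ gives $\nabla L_\epsilon(z)=(f_1,f_2)/|\mathbf f|^2$.

Pass to a subsequence along which $u,v$ converge in $\Ch$ and $\mathbf f$ converges in $\R^3\cup\{\infty\}$. If $\mathbf f\to0$, then $u$ tends to some $\alpha_j$ and $x=\alpha_j$, which is excluded.

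Suppose $\mathbf f\to\infty$, so that $u$ and $v$ tend to poles of $F_p$ and $F_q$. If $u\to s_j$, then $m_p\to0$, so $m_q\to1$ and $v\to\infty$. Hence $1-m_q=O(|\mathbf f|^{-2})$ and $x=s_j$, which is excluded. Similarly $v\to t_l$ is excluded. If $u,v\to\infty$, then $m_p,m_q\to1$ and $f_3\to0$. Also $x-m_qf_1=\Re h_p(u)$ and $y-m_pf_2=\Re h_q(v)$ stay bounded, which contradicts $\mathbf f\to\infty$.

So the limit of $\mathbf f$ is finite and non-zero, and \eqref{eq:eps} holds in the limit with $\epsilon=0$ and $m_p+m_q\ge1$. Suppose $f_3=0$. After conjugating $u$ or $v$ if necessary, $F_p(u)=f_1+if_2=iF_q(v)$, with $\Im u=m_pf_2$ and $\Im v=-m_qf_1$. Then $(u,v)\in C$ and $Z(u,v)=z$, and $m_p+m_q\ge1$ says that $\Lambda\le1$. This is contrary to the hypothesis. Hence $f_3>0$ and $m_p+m_q=1$, and $(u,v,m_p)$ is the required interior solution.
\end{proof}

\begin{lemma}\label{lem:div}
The set of interior solutions is a countable union of real analytic graphs over discs in the $z$-plane. On each graph, $\operatorname{div}\Phi>0$.
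\end{lemma}

\begin{proof}
At an interior solution, $\kappa_p(u)=(1-m)/m$ and $\kappa_q(v)=m/(1-m)$. Put $\zeta_1=K_p(u,u)/\kappa_p(u)$ and $\zeta_2=K_q(v,v)/\kappa_q(v)$. The number $\zeta_1$ is an average, with positive weights, of the $N$ numbers $(\bar u-s_j)/(u-s_j)$. These are distinct, of modulus one, and different from $1$. Hence $|\zeta_1|,|\zeta_2|\le1$, neither equals $1$, and at least one has modulus less than $1$.

Since $1-mF_p'(u)=(1-m)(1-\zeta_1)$ and $1-(1-m)F_q'(v)=m(1-\zeta_2)$ are non-zero, the first line of \eqref{eq:int} locally determines $u(x,m)$ and $v(y,m)$. Let $g_1=G_p(u)$, $g_2=G_q(v)$, and
\[
\gamma_1=\frac{F_p'(u)}{1-mF_p'(u)},\qquad \gamma_2=\frac{F_q'(v)}{1-(1-m)F_q'(v)}.
\]
Then
\begin{gather*}
d\log g_1=-\gamma_1(g_1\,dx+dm),\qquad d\log g_2=-\gamma_2(g_2\,dy-dm),\\
S:=\Re(\gamma_1+\gamma_2)=\frac1{m(1-m)}\Re\Big(\frac1{1-\zeta_1}+\frac1{1-\zeta_2}-1\Big)>0.
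\end{gather*}
So $|g_1|=|g_2|$ locally determines $m$ as an analytic function of $(x,y)$, which proves the first claim.

With $\xi_\nu=\Re(\gamma_\nu g_\nu)$ we have $S\,dm=-\xi_1dx+\xi_2dy$. Using $g_\nu^2=2g_\nu\Re g_\nu-|g_\nu|^2$, we get
\begin{align*}
\operatorname{div}\Phi&=\sum_{\nu=1}^2\Big(\frac{\xi_\nu^2}S-\Re(\gamma_\nu g_\nu^2)\Big)\\
&=S\big(|g_1|^2-(\Re g_1)^2-(\Re g_2)^2\big)+\frac1S\sum_{\nu=1}^2(\xi_\nu-S\Re g_\nu)^2>0.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:spectrum}]
Let $O$ be an open disc disjoint from $\supp\mu_X$. By Lemma \ref{lem:res}, the first assertion follows once we show that $O\subset Z(D)$.

On $O$ the field $\nabla L$ is real analytic with divergence zero. It therefore agrees with each of the countably many fields of Lemma \ref{lem:div} only on a null set. Along some sequence $\epsilon\to0^+$ we have $\nabla L_\epsilon\to\nabla L$ almost everywhere. By Lemma \ref{lem:limit}, the closed set $Z(\{\Lambda\le1\})$ contains almost all of $O$, hence all of $O$.

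For regular $z\in O$, Lemma \ref{lem:inj} gives a unique $P(z)$ over $z$ with $\Lambda\le1$. By compactness $P$ is continuous, so it is locally one of the holomorphic branches of $Z^{-1}$. The bounded map $\psi\circ P$ extends holomorphically to $O$. It is not constant, so its norm is less than $1$ on $O$ by the maximum principle. Thus every regular point of $O$ is in $Z(D)$. Taking limit points of $P(z)$ gives the same for the other points.

Next, $\partial\Sigma\subset Z(\overline D\setminus D)\subset Z(\{\Lambda=1\})$. If $\partial\Sigma$ were finite, then the compact set $\Sigma$ would be finite. The bounded map $\psi\circ(Z|_D)^{-1}$ would then be constant by Liouville's theorem, which is impossible.
\end{proof}

\section{Boundary of the Brown measure}\label{sec:boundary}

By Proposition \ref{prop:spectrum}, the boundary of $\supp\mu_X$ consists of $\partial\Sigma$ and the isolated atoms $\mathcal A$. Our main result identifies the curve on which $\partial\Sigma$ lies.

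\begin{theorem}\label{thm:boundary}
Let $X$ be as in Definition \ref{def:X}, and let $\Pi$ be the output of Algorithm \ref{alg}.
\begin{enumerate}
\item For all positions and weights, $\Pi\in\R[x,y]$ and $\Pi$ vanishes on $\Omega_{p,q}\cup\partial\Sigma$. Its degree is $(n-1)(k-1)(2nk-n-k)$, and its top homogeneous part is a non-zero multiple of
\begin{equation}\label{eq:top}
x^{N^2M(M-1)}\,y^{M^2N(N-1)}\,(x^2-y^2)^{2NM}\,(x^2+y^2)^{NM(N+M-2)}.
\end{equation}
\item For Lebesgue almost all positions and weights, $\Pi$ is irreducible over $\C$, the sets $\Omega_{p,q}$ and $\partial\Sigma$ differ by finitely many points, and $\Pi$ divides every polynomial that vanishes on one of them.
\end{enumerate}
\end{theorem}

In particular, for the parameters in (2), $\Pi$ divides the resultant constructed in \cite{Zhou}. We first state the algorithm and check that its output is a polynomial with the required zeros. We then compute the degree, prove irreducibility, and compare the two sets.

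\subsection{Algorithm}

\begin{algorithm}\label{alg}
Treat $z=x+iy$ and $w=x-iy$ as independent variables, and let $V(u)=-i(z-h_p(u))$.
\begin{enumerate}
\item Form the following polynomial of degree $d$ in $u$:
\[
\chi_z(u)=\big(u-z+ih_q(V(u))\big)\prod_{j=1}^N(u-s_j)^M\prod_{l=1}^M(V(u)-t_l).
\]
\item Let $\mathsf U$ be the companion matrix of its monic multiple, and let $\mathsf V=V(\mathsf U)$.
\item Obtain $\mathsf U',\mathsf V'$ from $\mathsf U,\mathsf V$ by replacing $z$ with $w$ and $i$ with $-i$.
\item Return
\[
\Pi=\det\big(I-K_p(\mathsf U\otimes I,I\otimes\mathsf U')\,K_q(\mathsf V\otimes I,I\otimes\mathsf V')\big).
\]
\end{enumerate}
\end{algorithm}

The products $\prod(u-s_j)$ and $\prod(v-t_l)$ are the numerators of $G_p$ and $G_q$. So the algorithm uses only rational operations on the atoms and weights.

For regular $z$, the roots of $\chi_z$ are the first coordinates of the solutions of \eqref{eq:sys}. Diagonalizing gives, for regular $z$ and $\bar w$,
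\begin{equation}\label{eq:prod}
\Pi=\prod_{(u,v)}\prod_{(u',v')}\big(1-K_p(u,u')K_q(v,v')\big)
=\prod_{\substack{Z(P)=z\\ Z(P')=\bar w}}\big(1-\langle\psi(P),\psi(P')\rangle\big).
\end{equation}
Here $(u,v)$ runs over the solutions of \eqref{eq:sys}, and $(u',v')=\overline{P'}$ runs over those of
\begin{equation}\label{eq:sys2}
h_p(u')-iv'=w=u'-ih_q(v').
\end{equation}

\subsection{Correctness and degree}
Let $\Gamma=\{\Lambda=1\}\subset C$.

\begin{lemma}\label{lem:Omega}
The set $\Omega_{p,q}$ is the image under $Z$ of the points of $\Gamma$ with $f\notin\R\cup i\R\cup\{\infty\}$.
\end{lemma}

\begin{proof}
Given \eqref{eq:Omega}, put $f=1/g$, $u=x+mf$ and $v=y-i(1-m)f$. Then $(u,v)\in C$ and $Z=x+iy$. Taking imaginary parts and using \eqref{eq:K} gives $m=1/(1+\kappa_p(u))$ and $1-m=1/(1+\kappa_q(v))$, so $\Lambda=1$.

Conversely, at a point of $\Gamma$ as in the statement, these two formulas define the same $m$. The numbers $x=u-mf$ and $y=v+i(1-m)f$ are then real, $Z=x+iy$, and \eqref{eq:Omega} holds with $g=1/f$.
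\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:boundary}(1)]
The function $\Pi$ is rational in $(z,w)$. Every pole of $\psi$ is a pole of $Z$, so \eqref{eq:prod} is bounded on bounded sets. Hence $\Pi$ is a polynomial.

From now on in this proof, $w=\bar z$. Exchanging $P$ and $P'$ conjugates a factor, so $\Pi\in\R[x,y]$. If $P$ tends to a point $P_0\in\Gamma$ through points over regular values, the factor $1-\Lambda(P)$ tends to $0$ and the others stay bounded. Thus $\Pi$ vanishes on $Z(\Gamma)$, which contains $\Omega_{p,q}$ and $\partial\Sigma$.

Let $z\to\infty$ along a ray on which $xy(x^2-y^2)\ne0$. The fibre has one point near $P_\infty$, with $u\sim z$ and $v\sim-iz$. It has one point near each $P_{jl}$, with $r_j/(u-s_j)\sim z$ and $\rho_l/(v-t_l)\sim-iz$. If $P$ is near $P_{jl}$ and $P'$ is near $P_{j'l'}$, then
\begin{equation}\label{eq:asym}
K_p(u,u')\sim\begin{cases}zw/r_j,&j=j',\\[2pt] \dfrac{-2iy}{s_j-s_{j'}},&j\ne j',\end{cases}
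\qquad
K_q(v,v')\sim\begin{cases}zw/\rho_l,&l=l',\\[2pt] \dfrac{2ix}{t_l-t_{l'}},&l\ne l'.\end{cases}
\end{equation}
The product of these $N^2M^2$ factors of \eqref{eq:prod} is therefore asymptotic to a non-zero constant times
\[
x^{N^2M(M-1)}\,y^{M^2N(N-1)}\,(zw)^{NM(N+M)}.
\]

If $P$ is near $P_{jl}$ and $P'$ is near $P_\infty$, then $K_p\sim z/w$ and $K_q\sim-z/w$. This factor and its conjugate together contribute $|1+z^2/w^2|^2=4(x^2-y^2)^2/(zw)^2$. The factor with both points near $P_\infty$ tends to $1$. Multiplying gives \eqref{eq:top}, whose degree is
\[
NM(2NM+N+M)=(n-1)(k-1)(2nk-n-k).\qedhere
\]
\end{proof}

\subsection{Irreducibility in the generic case}
Changing $c_p$ translates the critical values of $F_p$, so $C$ is smooth for almost every $\theta$.

Now regard the entries of $\theta$ as indeterminates and put $\K=\C(\theta)$. The algorithm produces a rational function of $(\theta,z,w)$. It is a polynomial in $(z,w)$ for a Zariski dense set of $\theta$, so it lies in $\K[z,w]=\K[x,y]$.

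\begin{lemma}\label{lem:power}
Up to a factor in $\K$, $\Pi$ is a power of an irreducible element of $\K[x,y]$.
\end{lemma}

\begin{proof}
We first show that no non-constant factor depends on $z$ alone. Otherwise, for some real $\theta$ with $C$ smooth, $\Pi$ would vanish on a line $z=z_0$. Letting $z\to z_0$ in \eqref{eq:prod}, we would find $P$ over $z_0$ with $\langle\psi(P'),\psi(P)\rangle=1$ for infinitely many $P'$. This meromorphic function of $P'\in C$ would then be identically $1$, but it vanishes at $P_\infty$. The same argument applies to $w$.

Let $\mathcal V$ be the complex variety of all $(\theta,x,y,u,v,u',v')$, with $u,u'\notin\{s_j\}$ and $v,v'\notin\{t_l\}$, that satisfy \eqref{eq:sys}, \eqref{eq:sys2} and $K_p(u,u')K_q(v,v')=1$. With a new variable $\lambda\ne0$, and by \eqref{eq:K}, these equations are equivalent to
\begin{align*}
K_p(u,u')&=\lambda, & K_q(v,v')&=1/\lambda,\\
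2y&=v+v'+i\lambda(u-u'), & 2x&=u+u'-i(v-v')/\lambda,\\
h_p(u)&=z-iv, & ih_q(v)&=z-u.
\end{align*}
The first row determines $r_1,\rho_1$, the second determines $x,y$, and the third determines $c_p,c_q$. So $\mathcal V$ is isomorphic to a Zariski open subset of $\C^{2N+2M+3}$. The closure $\mathcal W$ of its image in $(\theta,x,y)$-space is irreducible, of dimension at most $2N+2M+3$.

Let $R$ be an irreducible factor of $\Pi$, normalized to be irreducible in $\C[\theta,z,w]$. Formula \eqref{eq:prod}, in its first form, holds for complex parameters outside the zero sets of a non-zero polynomial in $(\theta,z)$ and one in $(\theta,w)$. Since $R$ involves both $z$ and $w$, the formula holds at a generic point of $\{R=0\}$. One of its factors vanishes there, so $\{R=0\}\subset\mathcal W$. Comparing dimensions gives $\{R=0\}=\mathcal W$, and $R$ is unique up to a scalar.
\end{proof}

\begin{lemma}\label{lem:branch}
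Suppose $N\ge2$. As a polynomial in $y$, $\Pi$ has a simple root in $\K[[1/x]]$.
\end{lemma}

\begin{proof}
Put $\eta=1/x$, so that $1/z,1/w\in\eta\,\K[y][[\eta]]$. By the formal implicit function theorem, the $d$ solutions of \eqref{eq:sys} are Laurent series in $1/z$ over $\K$, labelled by $P_\infty$ and the $P_{jl}$. The same holds for \eqref{eq:sys2}. Thus each factor of \eqref{eq:prod} is a Laurent series in $\eta$ with coefficients in $\K[y]$.

The factors involving $P_\infty$ have leading coefficient $1$ or $2$. By \eqref{eq:asym}, those with $j=j'$ also have leading coefficient in $\K\setminus\{0\}$. None of these has a root $y\in\K[[\eta]]$.

If $j\ne j'$, then $K_p(u,u')=-i(2y-v-v')/(u-u')$, and the factor equals
\[
\frac{2iK_q(v,v')}{u-u'}\,(y-\phi),\qquad
\phi=\frac{v+v'}2+\frac{i(u-u')}{2K_q(v,v')}=\frac{t_l+t_{l'}}2+O(\eta).
\]
The prefactor is invertible. By Hensel's lemma, the factor has exactly one root in $\K[[\eta]]$. This root is simple and has constant term $(t_l+t_{l'})/2$.

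Suppose also that $l=l'$, and let $e_l=c_q+\sum_{\nu\ne l}\rho_\nu/(t_l-t_\nu)$. From $h_q(v)=-i(z-u)$ and $h_q(v')=i(w-u')$ we get
\begin{align*}
v&=t_l+i\rho_l\eta+\rho_l(y-e_l+is_j)\eta^2+O(\eta^3),\\
v'&=t_l-i\rho_l\eta+\rho_l(y-e_l-is_{j'})\eta^2+O(\eta^3),
\end{align*}
and $1/K_q(v,v')=\rho_l\eta^2+O(\eta^3)$. So the root is
\[
y=t_l+\rho_l\big(t_l-e_l+i(s_j-s_{j'})\big)\eta^2+O(\eta^3).
\]
As the $s_j$ and $t_l$ are indeterminates, the root for $(j,j',l,l')=(1,2,1,1)$ is not a root of any other factor.
\end{proof}

\begin{proposition}\label{prop:irr}
For almost every $\theta$, the polynomial $\Pi$ is irreducible over $\C$.
\end{proposition}

\begin{proof}
The substitution $(u,v)\mapsto(\bar v,\bar u)$ in \eqref{eq:sys} and \eqref{eq:prod} shows that exchanging $p$ and $q$ exchanges $x$ and $y$ in $\Pi$. So we may assume $N\ge2$.

By Lemma \ref{lem:branch}, the exponent in Lemma \ref{lem:power} is $1$, and $\Pi$ is irreducible over $\K$. Over $\overline\K$, exactly one irreducible factor vanishes at the simple root. The root has coefficients in $\K$, so this factor, normalized to have one coefficient equal to $1$, is Galois invariant. It is therefore defined over $\K$ and is a scalar multiple of $\Pi$.

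Hence $\Pi$ is absolutely irreducible. By the Bertini--Noether theorem \cite[Proposition 9.4.3]{FJ}, absolute irreducibility persists under all specializations of $\theta$ outside a hypersurface.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:boundary}(2)]
For almost every $\theta$ the following all hold: $\Pi$ is irreducible; $C$ is smooth; $F_p$ and $F_q$ have no critical value on $i\R$ (vary $c_p$ and $c_q$); no $\rho_l$ equals $\sum r_j$; and no $r_j$ equals $\sum\rho_l$. We show that $\Omega_{p,q}$ and $\partial\Sigma$ then both have finite complement in $Z(\Gamma)$.

The set where $f\in\R\cup\{\infty\}$ is, through $u$, an unbranched cover of the circle $\R\cup\{\infty\}$. It is thus a finite union of analytic circles, each containing $P_\infty$ or some $(\infty,t_l)$. At these points $\Lambda$ equals $0$ or $\sum_jr_j/\rho_l$, so $\Lambda\neq1$. Since $\Lambda/(1+\Lambda)$ is real analytic on $C$, the circles meet $\Gamma$ in a finite set. The same holds for $f\in i\R\cup\{\infty\}$. By Lemma \ref{lem:Omega}, $Z(\Gamma)\setminus\Omega_{p,q}$ is finite.

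Let $P\in\Gamma$ with $z=Z(P)$ regular. By Lemma \ref{lem:inj}, $z\in\Sigma$. If $z\notin\partial\Sigma$, then $\Lambda\ge1$ near $P$. The factor $1-\Lambda$ of \eqref{eq:prod} then vanishes at $z$ together with its gradient, so $z$ is a singular point of $\{\Pi=0\}$. An irreducible curve has finitely many singular points, so $Z(\Gamma)\setminus\partial\Sigma$ is finite.

Both sets are infinite, by Proposition \ref{prop:spectrum}. By B\'ezout's theorem, a polynomial vanishing on either one is divisible by $\Pi$.
\end{proof}

\section{Support of the Brown measure}\label{sec:support}

A real curve of degree $\deg\Pi$ can have on the order of $(nk)^4$ ovals. The support has far fewer pieces.

\begin{theorem}\label{thm:components}
For every $X$ as in Definition \ref{def:X}, the set $\supp\mu_X=\sigma(X)$ has at most $nk$ connected components. For all such $n,k$ and every $\mu_p$ with $n$ atoms, there is a $\mu_q$ with $k$ atoms for which it has exactly $nk$.
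\end{theorem}

Let $E=C\setminus D$, and write $b_0$ for the number of connected components. We use explicit paths in $E$ to show that $b_0(E)+|\mathcal A|\le N+M+1$. The genus of $C$ then accounts for at most $NM$ further components. Sharpness follows from a perturbation argument.

\subsection{Paths in $E$}
Label the $n$ solutions of $F_p(u)=iR$, counted with multiplicity, as continuous functions $u_0(R),\dots,u_N(R)$ of $R\in[0,\infty]$. This is possible for any continuous family of polynomials with one real parameter. The zeros and poles of $F_p$ are simple, so after renumbering we may assume that
\[
u_j(0)=\alpha_j,\qquad u_0(\infty)=\infty,\qquad u_j(\infty)=s_j\quad(j\ge1).
\]
For $j\ge1$, let $A_j=\min_R\kappa_p(u_j(R))$. Define $v_l(R)$ and $B_l$ from $q$ in the same way.

\begin{lemma}\label{lem:paths}
Let $j\ge1$. Then $A_j\ge1$, and in particular $a_j\le1/2$. Moreover, $\kappa_p(u)\ge1/A_j$ on the closed real interval between $\alpha_0$ and $s_j$.
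\end{lemma}

\begin{proof}
We drop the subscript $p$. For $0<R<\infty$ we have $(1+\kappa)\Im u_j=R$, so $\kappa(u_j(R))<1$ exactly when $\Im u_j-R/2>0$. Where this holds, $|F'-1|<1$, so the root is simple and
\[
\frac{d}{dR}\Big(\Im u_j-\frac R2\Big)=\Re\frac1{F'(u_j)}-\frac12>0.
\]
Thus once $\kappa(u_j(R))<1$, this persists for all larger $R$. That is impossible because $u_j(R)\to s_j$. Hence $A_j\ge1$, and $a_j\le1/2$ because $\kappa(\alpha_j)=1/a_j-1$.

Next, let $u$ be real with $\kappa(u)<1$, and let $F(\omega)\in i\R$ with $\kappa(\omega)\ge1$. We claim that
\begin{equation}\label{eq:key}
F(u)(\Re\omega-u)\ge0\quad\Longrightarrow\quad\kappa(u)\kappa(\omega)\ge1.
\end{equation}
Indeed,
\[
h(\omega)-h(u)=\big(\Re\omega-u+F(u)\big)-i\kappa(\omega)\Im\omega.
\]
Under the hypothesis of \eqref{eq:key}, this has modulus at least $|\omega-u|$. So $|K(\omega,u)|\ge1$, and \eqref{eq:K} proves the claim.

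Assume $\alpha_0<s_j$; the other case follows by reflection. Let $u\in[\alpha_0,s_j]$. Since $A_j\ge1$, we may suppose $\kappa(u)<1$. Then $\kappa<1$ on the whole vertical line through $u$, so the path $u_j$ stays to the right of this line. By \eqref{eq:key} with $\omega=u_j(R)$, it suffices to show $F(u)\ge0$.

If $\kappa(\alpha_0)\le1$, then $|K(u,\alpha_0)|<1$ and $F(u)=(u-\alpha_0)(1+K(u,\alpha_0))\ge0$. If $\kappa(\alpha_0)>1$, follow $u_0$ from $\alpha_0$ to the first point $\omega$ with $\kappa(\omega)=1$, which exists because $\kappa(\infty)=0$. This part of $u_0$ does not meet the vertical line, so $\Re\omega<u$. As $\kappa(u)\kappa(\omega)<1$, \eqref{eq:key} forces $F(u)>0$.
\end{proof}

\begin{proposition}\label{prop:E}
If $C$ is smooth, then $b_0(E)+|\mathcal A|\le N+M+1$.
\end{proposition}

\begin{proof}
Let $T\subset C$ consist of the $N+M+1$ points $(\alpha_j,\beta_l)$ with $j=0$ or $l=0$. If $a_j+b_l>1$, then Lemma \ref{lem:paths} gives $j=0$ or $l=0$. Hence $|\mathcal A|=|T\cap D|$, and it suffices to show that every component of $E$ meets $T$.

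The compact set $E$ is semialgebraic, so it has finitely many components. Each contains some $P_{jl}$. Otherwise the maximum of $\|\psi\|$ on that component would be a finite local maximum on $C$, and $\psi$ would be locally constant.

It remains to join $P_{jl}$ to $T$ within $E$. Suppose $A_j\le B_l$. Let $u$ run along the real interval from $s_j$ to $\alpha_0$, and put
\[
v(u)=\begin{cases}v_l(|F_p(u)|),&F_p(u)\le0,\\[2pt] \overline{v_l(|F_p(u)|)},&F_p(u)\ge0,\end{cases}
\]
with $v(u)=t_l$ at the poles of $F_p$. This is continuous, because $v_l(0)$ and $v_l(\infty)$ are real. Also $F_q(v(u))=-iF_p(u)$, so $(u,v(u))$ is a path in $C$ from $P_{jl}$ to $(\alpha_0,\beta_l)$. Along it, Lemma \ref{lem:paths} gives
\[
\Lambda=\kappa_p(u)\kappa_q(v(u))\ge B_l/A_j\ge1.
\]
If $A_j>B_l$, the same construction with $v$ real joins $P_{jl}$ to $(\alpha_j,\beta_0)$.
\end{proof}

\subsection{An extremal family}

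\begin{proposition}\label{prop:sharp}
Given $\mu_p$ and $k$, there is a $\mu_q$ with $k$ atoms such that $\sigma(X)$ has at least $nk$ components.
\end{proposition}

\begin{proof}
Let $p_j$ be the spectral projection of $p$ at $\alpha_j$. Take mutually orthogonal projections $q_1,\dots,q_M$, free from $p$, each of trace $b/M$. Put $e=\sum q_l$ and $Q=\sum l\,q_l$.

For $b<\min(a_j,1-a_j)$, the spectrum of $ep_je$ in $e\mathcal Me$ is the interval with endpoints
\[
a_j+b-2a_jb\pm2\sqrt{a_j(1-a_j)b(1-b)}
\]
by \cite[Example 3.6.7]{VDN}. So $\|Q^{1/2}p_jQ^{1/2}-a_jQ\|\to0$ as $b\to0$. The operator $p_jQp_j\in p_j\mathcal Mp_j$ has the same non-zero spectrum as $Q^{1/2}p_jQ^{1/2}$, and it has a kernel because $b<a_j$. Fix $b$ small. Then for all $0\le j\le N$ and $0\le l\le M$, the circle $\gamma_{jl}$ with centre $a_jl$ and radius $a_j/3$ avoids the spectrum of $p_jQp_j$ and encloses part of it.

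Take $q=\epsilon Q$. For $\zeta\in\gamma_{jl}$,
\[
\frac{\alpha_j+i\epsilon\zeta-X}{i\epsilon}=\zeta-Q+\frac{\alpha_j-p}{i\epsilon}.
\]
The compression of this operator to $1-p_j$ has an inverse of norm $O(\epsilon)$. By the Schur complement formula, the operator is invertible for small $\epsilon>0$, and its inverse tends to $(\zeta p_j-p_jQp_j)^{-1}\oplus0$ uniformly on $\gamma_{jl}$. Hence the circle $\alpha_j+i\epsilon\gamma_{jl}$ avoids $\sigma(X)$ and has a non-zero Riesz idempotent. For small $\epsilon$, these $nk$ circles bound disjoint discs.
\end{proof}

\subsection{Counting the components}

\begin{proof}[Proof of Theorem \ref{thm:components}]
By Proposition \ref{prop:sharp}, only the upper bound remains. First suppose that $C$ is smooth. With real coefficients, duality gives $H_2(C,D)\cong H^0(E)$, and so there is an exact sequence
\[
0\to H_2(C)\to H^0(E)\to H_1(D)\to H_1(C).
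\]
By Lemma \ref{lem:inj}, $D$ is homeomorphic to $\Ch\setminus\Sigma$. Alexander duality gives $\dim H_1(D)=b_0(\Sigma)-1$. Since $D$ is planar, any two cycles in $D$ have intersection number zero. The image of $H_1(D)$ in $H_1(C)$ is therefore isotropic, and its dimension is at most the genus $NM$. Hence $b_0(\Sigma)\le b_0(E)+NM$. Propositions \ref{prop:spectrum} and \ref{prop:E} now give
\[
b_0(\sigma(X))=b_0(\Sigma)+|\mathcal A|\le NM+N+M+1=nk.
\]

In general, replace $q$ by $tq$ with $t>0$. This multiplies the critical values of $F_q$, which are finite and non-zero, by $t$. So the curve is smooth for all $t\ne1$ near $1$. If $\sigma(X)$ had more than $nk$ components, it would split into $nk+1$ disjoint non-empty compact sets. By continuity of Riesz idempotents the same would hold for $\sigma(p+itq)$ with $t$ near $1$, a contradiction. (This is Newburgh's theorem, used in the same way in \cite[Section 2]{BBH}.)
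\end{proof}

\end{document}
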